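# Minimax Rates for Preference-Based Reward Learning with Inexact POMDP Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a linear reward can be learned from trajectory comparisons when beliefs are computed with an inexact log-linear POMDP model. Let $T$ be the horizon, $L$ the bound on the preference logits, $\rho\asymp e^{-L}$ the Bradley–Terry curvature, $\varepsilon$ the model error, and $\kappa\ge0$ a lower bound on the Dobrushin coefficient of the true transitions. For $L\ge1$, and above an explicit threshold on the number $N$ of comparisons, the minimax error in the feature-covariance norm is

$$
\sqrt{\frac{d}{\rho N}}+L\min\Big\{1,\ \varepsilon\sqrt{\min\{T,1/\kappa\}}\Big\}
$$

up to universal constants. This improves the main theorem of Zolnouri and Cayci (2026). No contraction condition is needed, the mismatch term is linear in $\varepsilon$ rather than of order $\sqrt\varepsilon$, and it no longer carries the exponential factor $1/\rho$. The rate is attained by a test-based estimator. We show that the plug-in maximum likelihood estimator cannot attain it, because it can amplify model error by $\rho^{-1/2}$. For small mismatch, a convex estimator is optimal within a factor $O(1+L)$.

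## 1 Introduction

Reinforcement learning from human feedback (RLHF) commonly estimates a reward by fitting a Bradley–Terry model to trajectory comparisons. If the state is hidden, trajectory features must be computed from beliefs, and beliefs must be computed from a learned model. Error therefore travels along the chain

$$
\text{model error}\ \longrightarrow\ \text{belief error}\ \longrightarrow\ \text{logit error}\ \longrightarrow\ \text{reward error}.
$$

Zolnouri and Cayci (2026) formulated this problem and analyzed the plug-in maximum likelihood estimator (MLE). They assume $\alpha:=(1-\kappa_P)(4-3\kappa_\Phi)<1$, where $\kappa_P$ and $\kappa_\Phi$ are Dobrushin coefficients of the transition and observation kernels. In our notation, and omitting logarithms in the first term, their Theorem 6.9 gives a bound of order

$$
\frac1\rho\sqrt{\frac dN}+\frac{1+L}{\rho}\sqrt{\epsilon_b},
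\qquad
\epsilon_b\asymp\frac{\varepsilon}{1-\alpha}+\frac{\log(N/\delta)}{T(1-\alpha)^2},
\tag{1}
$$

when $\epsilon_b\le1$. Since $L$ is proportional to $T$, the second term is informative only if $\epsilon_b$ is exponentially small in the horizon. It also remains positive when the model is exact.

We show that model error is intrinsically much cheaper. Its cost is

$$
\eta:=L\varepsilon\sqrt\tau,\qquad \tau:=\min\{T,1/\kappa\}.
$$

There are two obstacles. First, the likelihood gives exponentially little weight to nearly deterministic comparisons. A small error on balanced comparisons can therefore overrule them. Second, correcting this weighting exposes the estimator to exponentials of the logit error. We thus need exponential moments of the belief error at the correct scale.

**Contributions.**

- **Belief stability without a contraction condition.** The belief error is sub-exponential at scale $\varepsilon\sqrt\tau$, under any history-dependent policy and with no dependence on the size of the POMDP (Theorem 4.1). This scale is sharp.
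- **A curvature-free mismatch term.** A test-based estimator has error $O(\sqrt{d/(\rho N)}+\eta)$ (Theorem 5.3). For $\eta\le1/400$, a convex estimator loses at most a factor $O(1+L)$ (Corollary 5.4).
- **Matching lower bounds.** Neither term can be improved by any estimator, even under the contraction condition above (Theorem 5.7).
- **The mismatch sensitivity of the MLE.** For the estimator in (1), we reduce the mismatch term to $\eta/\sqrt\rho$ and show that the factor $\rho^{-1/2}$ is necessary (Proposition 5.8).

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 treats the filter, and Section 5 gives the upper and lower bounds for reward learning. Section 6 discusses limitations. Full proofs are in Appendices A–D.

## 2 Related Work

Our analysis connects filter robustness, preference-based estimation, and estimation under misspecification.

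Boyen and Koller (1998) showed that prediction contracts the relative entropy between two beliefs, while conditioning does not increase it on average. Our filter proof follows this two-step scheme with a different functional. Even-Dar et al. (2007) control the effect of an inaccurate model through the informativeness of observations. Le Gland and Oudjane (2004) and Chigansky and van Handel (2007) prove time-uniform robustness under strong mixing. The former covers strictly positive finite kernels, but its constants involve worst-case ratios of transition probabilities, which $\kappa$ does not control. McDonald and Yüksel (2020) give the expected total-variation contraction behind (1), and González et al. (2026) refine this approach for misspecified dynamics. Del Moral and Gerber (2026) obtain time-uniform perturbation bounds from conditions on the likelihood potentials. For observed Markov processes, square-root dependence on the correlation time appears in the sensitivity bounds of Dupuis et al. (2016).

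With exact features, Zhu et al. (2023) bound the error of the Bradley–Terry MLE by $O(\rho^{-1}\sqrt{d/N})$. Classical Hellinger arguments (van de Geer, 2000) improve $\rho^{-1}$ to $\rho^{-1/2}$ at a logarithmic cost. Chardon et al. (2026) give sharp likelihood-ratio bounds for arbitrary logistic designs. Our main contribution is the mismatch term and the resulting joint rate. We know of no earlier improvement of (1), and no lower bound, for inexact POMDP dynamics.

Estimation by pairwise tests and min–max criteria goes back to Le Cam and Birgé; see Birgé (2006), Audibert and Catoni (2011), and Baraud et al. (2017). We use this principle with a test designed for squared logit error. The convex loss in Corollary 5.4 is the covariate-balancing loss of causal inference (Imai and Ratkovic, 2014; Zhao, 2019). Tan (2020) showed that a closely related loss controls relative errors under misspecification.

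## 3 Setup and Preliminaries

### 3.1 POMDP model and beliefs

The state, action and observation spaces $\mathbb S,\mathbb A,\hat{\mathbb S}$ are finite. The initial law $\nu_0$ is known and strictly positive. Throughout, $C$ and $c$ denote positive universal constants whose values may change.

**Assumption 3.1 (Log-linear dynamics).** For $\Theta'=(\theta',w')\in\mathbb R^{d_\theta+d_w}$,

$$
P_{\theta'}(s'\mid s,a)\propto e^{\theta'^\top\phi_p(s,a,s')},\qquad
\Phi_{w'}(\hat s\mid s)\propto e^{w'^\top\phi_\Phi(s,\hat s)},
$$

where $\|\phi_p\|_2,\|\phi_\Phi\|_2\le B$.

**Assumption 3.2 (Learned model).** Data are generated under $\Theta^\star$. The learner is given $\Theta$ with $\|\Theta-\Theta^\star\|_2\le r_\Theta$. The parameter $\Theta$ is deterministic, or independent of the preference data and conditioned upon. We write $\varepsilon:=Br_\Theta$.

Each action $a_t$ is drawn from an arbitrary distribution depending only on the history $Y_t=(\hat s_{1:t},a_{0:t-1})$. On this history, the filter with parameter $\Theta'$ starts at $b_0^{\Theta'}=\nu_0$ and evolves by

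$$
b_{t+1}^{\Theta'}(s')\propto\Phi_{w'}(\hat s_{t+1}\mid s')\sum_sP_{\theta'}(s'\mid s,a_t)\,b_t^{\Theta'}(s).
$$

**Definition 3.3 (Score distance and effective memory).** Let

$$
\mathsf d(\Theta',\Theta''):=\max\Big\{\max_{s,a,s'}|(\theta'-\theta'')^\top\phi_p(s,a,s')|,\ \max_{s,\hat s}|(w'-w'')^\top\phi_\Phi(s,\hat s)|\Big\}.
$$

Then $\mathsf d(\Theta',\Theta'')\le B\|\Theta'-\Theta''\|_2$. Fix any $\kappa\in[0,1]$ such that

$$
\sum_x\min\{P_{\theta^\star}(x\mid s,a),P_{\theta^\star}(x\mid s',a)\}\ge\kappa\quad\text{for all }s,s',a,
$$

and put $\tau:=\min\{T,1/\kappa\}$. The choice $\kappa=0$, with $\tau=T$, is always available.

## 4 Sharp Belief Stability Under Model Mismatch

**Theorem 4.1 (Exponential belief stability).** Under Assumption 3.1, let $\gamma>0$ and $\mathsf d(\Theta',\Theta^\star)\le\gamma$. For histories generated under $\Theta^\star$ and every $t\le T$,

$$
\mathbb E\cosh\left(\frac{\|b_t^{\Theta'}-b_t^{\Theta^\star}\|_{\rm TV}}{32\,\gamma\sqrt\tau}\right)\le2.
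\tag{2}
$$

**Proof sketch.** We track the geometric mean of the moments of orders $\lambda$ and $-\lambda$ of the belief ratio. The Bayes normalizer cancels in this quantity. Each step multiplies it by at most $e^{O(\lambda^2\gamma^2)}$ in expectation, while mixing removes a fraction $\kappa/4$ of its excess over one. This permits $\lambda\asymp1/(\gamma\sqrt\tau)$. See Appendix A.

### 4.1 Time-average belief error

**Corollary 4.2.** In the same setting, the average $\bar X:=T^{-1}\sum_{t<T}\|b_t^{\Theta'}-b_t^{\Theta^\star}\|_{\rm TV}$ satisfies $\bar X\le32\gamma\sqrt\tau\log(4/\delta)$ with probability at least $1-\delta$.

*Proof.* By convexity, (2) also holds for $\bar X$. Use $e^x\le2\cosh x$ and Markov's inequality. ∎

**Remark 4.3 (Sharpness).** Theorem 4.1 of Zolnouri and Cayci (2026) gives a time-uniform expected error of order $\varepsilon/(1-\alpha)\ge\varepsilon/\kappa_P$. The scale in (2) is at most $\varepsilon/\sqrt{\kappa_P}$. Lemma C.1 shows that the order $\min\{1,\varepsilon\sqrt\tau\}$ is attained.

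## 5 Minimax Reward Learning Under Belief Error

### 5.1 Rewards and comparisons

**Assumption 5.1 (Linear reward and Bradley–Terry labels).** The reward is $\phi_r(s,a)^\top\mu^\star$, with $\|\phi_r\|_2\le B_r$ and $\mu^\star\in\mathbb B_2(r_\mu)\subset\mathbb R^d$. We observe $N$ independent triples $(Y_i^{(1)},Y_i^{(2)},y_i)$, not necessarily identically distributed, whose histories have length $T$. Define

$$
\phi_i^{\Theta'}:=\sum_{t=0}^{T-1}\sum_s\Big[b_{i,t}^{(1),\Theta'}(s)\,\phi_r(s,a_{i,t}^{(1)})-b_{i,t}^{(2),\Theta'}(s)\,\phi_r(s,a_{i,t}^{(2)})\Big].
$$

The clean and perturbed features are $\phi_i:=\phi_i^{\Theta^\star}$ and $\tilde\phi_i:=\phi_i^\Theta$. Given its two histories, $y_i$ is Bernoulli with mean $\sigma(\phi_i^\top\mu^\star)$, where $\sigma(z)=1/(1+e^{-z})$.

Set

$$
L:=2TB_rr_\mu,\qquad \rho:=\sigma'(L)=\frac1{2+e^L+e^{-L}},\qquad \eta:=L\varepsilon\sqrt\tau,\qquad \eta_0:=\frac1{400}.
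$$

All logits lie in $[-L,L]$, and $\max\{e^L,L^2\}\le1/\rho$. With $\Sigma:=N^{-1}\sum_i\phi_i\phi_i^\top$ and $\tilde\Sigma:=N^{-1}\sum_i\tilde\phi_i\tilde\phi_i^\top$, we control

$$
\operatorname{err}(\mu):=\max\{\|\mu-\mu^\star\|_\Sigma,\ \|\mu-\mu^\star\|_{\tilde\Sigma}\}.
$$

Every $\mu\in\mathbb B_2(r_\mu)$ satisfies the trivial bound $\operatorname{err}(\mu)\le2L$. We also write

$$
\bar d:=\min\{d,L\sqrt{\rho N}\},\qquad
\mathsf g:=\min\Big\{d_\theta+d_w,\ 2\log\big(2|\mathbb S|^2|\mathbb A|+2|\mathbb S||\hat{\mathbb S}|\big)\Big\}.
$$

### 5.2 A test-based estimator

For two logits $z,z'$, let $m(z,z')$ be the point closest to zero in the middle third of the segment between them:

$$
m(z,z'):=\operatorname{median}\Big\{0,\frac{2z+z'}3,\frac{z+2z'}3\Big\}.
$$

For $k\in\{0,1\}$, define

$$
\Psi_k(z,z',y):=(z'-z)\,(3+|z'-z|)^k\ \frac{y-\sigma(m(z,z'))}{\sigma'(m(z,z'))}.
\tag{3}
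$$

This is antisymmetric in $(z,z')$, and positive values favor $z'$.

**Definition 5.2 (Estimator).**

1. If $\eta\le\eta_0$, let $\mathcal C:=\{\Theta\}$. Otherwise let $\mathcal C$ be a maximal subset of $\mathbb B_2(\Theta,r_\Theta)$ whose pairwise $\mathsf d$-distances exceed $\eta_0/(L\sqrt\tau)$.
2. For $u=(\mu,\Theta')\in\mathcal U:=\mathbb B_2(r_\mu)\times\mathcal C$, put $z_i(u):=\mu^\top\phi_i^{\Theta'}$ and $\mathcal T_k(u,u'):=\sum_{i}\Psi_k(z_i(u),z_i(u'),y_i)$.
3. Return the reward component $\hat\mu$ of any $\hat u\in\arg\min_{u\in\mathcal U}\max_{u'\in\mathcal U}\mathcal T_1(u,u')$.

The set $\mathcal C$ is finite by Lemma B.2, so the extrema exist by compactness. When $\eta\le\eta_0$, the estimator uses only $(\tilde\phi_i,y_i)_{i\le N}$ and $r_\mu$, as the MLE does.

### 5.3 Estimation guarantee

**Theorem 5.3 (Reward estimation under inexact dynamics).** Let Assumptions 3.1, 3.2 and 5.1 hold, and suppose that $\eta\le\eta_0$ or $\rho N\ge\mathsf g$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,

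$$
\operatorname{err}(\hat\mu)\le C\sqrt{\frac{\bar d+\log(2/\delta)}{\rho N}}+C\,L\varepsilon\sqrt{\min\{T,1/\kappa\}}.
\tag{4}
$$

**Proof sketch.** Suppose $z$ is at distance $\xi$ from the true logit. Then the mean of $\Psi_1(z,z+v,y)$ is at most $-v^2+3|v|(e^\xi-1)$, with no curvature factor. Theorem 4.1 controls the exponential moments of $\xi$, and the choice of $m$ keeps the label noise at scale $\rho^{-1/2}$. For large $\eta$, searching over $\mathcal C$ brings $\xi$ down to constant scale. The search adds $\log|\mathcal C|/(\rho N)=O(\eta^2)$ to the squared error. See Appendix B.

**Corollary 5.4 (A convex estimator).** Let $\ell(x):=e^{-x}-x$, and let $\hat\mu_{\rm cvx}$ minimize $\sum_i\ell\big((2y_i-1)\tilde\phi_i^\top\mu\big)$ over $\mathbb B_2(r_\mu)$. Under the same assumptions, if $\eta\le\eta_0$, then with probability at least $1-\delta$,

$$
\operatorname{err}(\hat\mu_{\rm cvx})\le C(1+L)\sqrt{\frac{\bar d+\log(2/\delta)}{\rho N}}+C\sqrt{1+L}\ \eta.
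$$

**Remark 5.5 (Comparison with the earlier bound).** Take $r_\Theta=\|\Theta-\Theta^\star\|_2$, $\kappa=\kappa_P$ and $\delta\le1/2$. Zolnouri and Cayci use the norm of $\tilde\Sigma+\zeta I$. With $x:=\zeta r_\mu^2$, their bound is at least

$$
\frac2\rho\sqrt{\frac{d\log(1+L^2/(xd))+2\log(1/\delta)}N}+\frac{4L\epsilon_b}{\rho\sqrt x}+2\sqrt x.
$$

Their $\epsilon_b$ is at least $\varepsilon/\kappa_P$, so the last two terms sum to at least $\sqrt{32\eta/\rho}$. If $\eta>\eta_0$, this exceeds $L/4$, which is within a constant of the trivial bound.

If $\eta\le\eta_0$, then (4) holds for every $N$. Passing to their norm adds at most $2\sqrt x$, and

$$
\bar d\le\min\{d,L^2/x\}+x\rho N\le2d\log\big(1+L^2/(xd)\big)+x\rho N.
$$

Up to a universal constant, our guarantee is therefore at least as strong in every parameter regime.

**Remark 5.6 (Estimated and neural dynamics).** If $M$ independent trajectories yield $r_\Theta=\widetilde O(M^{-1/2})$, the mismatch term in (4) is $\widetilde O(M^{-1/2})$. The corresponding part of (1) is of order $M^{-1/4}$.

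For $\eta\le\eta_0$, our proofs use only that the softmax scores of the two models differ by at most $\varepsilon$. The two-layer ReLU scores of Zolnouri and Cayci satisfy $|F(x;W)-F(x;W^\star)|\le\|x\|_2\|W-W^\star\|_F$ by Cauchy–Schwarz. In this range of $\eta$, our bounds therefore cover those networks at every width, with no linearization error.

### 5.4 Lower bounds and the plug-in MLE

**Theorem 5.7 (Minimax lower bound).** Fix $T,d\ge2$, $\kappa\in[0,1]$, and positive $B,B_r,r_\mu,r_\Theta$. Suppose $L\ge1$ and $\rho N\ge d^2$. Consider any estimator $\check\mu$, which may know everything except $(\Theta^\star,\mu^\star)$. There is an instance with these parameters and $d_\theta+d_w=3$ on which, with probability at least $1/7$,

$$
\min\{\|\check\mu-\mu^\star\|_\Sigma,\|\check\mu-\mu^\star\|_{\tilde\Sigma}\}\ge c\left(\sqrt{\frac d{\rho N}}+\min\{\eta,L\}\right).
$$

**Proof sketch.** The hidden state stores about $\tau$ recent random bits. A bias of order $\varepsilon$ in each bit moves its law by order $\varepsilon\sqrt\tau$. Rescaling the reward hides this change from the labels. The sampling term follows from Assouad's method at logits near $L$. See Appendix C.

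These instances have $\mathsf g\le3\le\rho N$. Theorems 5.3 and 5.7, with the trivial bound $2L$, thus give the rate in the abstract for $\rho N\ge d^2$, over the class of models with $\mathsf g\le\rho N$. The instances also have $\kappa_\Phi=1$ and $\kappa_P>0$, so assuming $\alpha<1$ does not improve the rate.

**Proposition 5.8 (The plug-in MLE).** Under Assumptions 3.1, 3.2 and 5.1, let $\tilde\mu$ be the Bradley–Terry MLE over $\mathbb B_2(r_\mu)$ with features $\tilde\phi_i$.

(a) With probability at least $1-\delta$,

$$
\operatorname{err}(\tilde\mu)\le\frac C{\sqrt\rho}\left(\sqrt{\frac{d\log(2+LN)+\log(2/\delta)}N}+\eta\right).
$$

(b) If $T\ge2$, $L\ge1$ and $0<\eta\le1$, there is an instance with $d=1$ on which, almost surely,

$$
\liminf_{N\to\infty}\|\tilde\mu-\mu^\star\|_{\tilde\Sigma}\ge\frac1{\sqrt2}\log\Big(1+\frac{\eta}{10^4\sqrt\rho}\Big).
$$

The proof is in Appendix D. For $\eta\le\sqrt\rho$, the mismatch terms in (a) and (b) agree up to constants. For $\eta=e^{-L/4}$ and large $L$, the limiting error of the MLE is of order $L$, while Theorem 5.3 gives $O(e^{-L/4})$.

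## 6 Conclusion

In the worst case, an inexact log-linear POMDP model costs $L\min\{1,\varepsilon\sqrt\tau\}$ in reward accuracy. Exponential dependence on the horizon is necessary in the sampling term, but it can be removed from the mismatch term by changing the estimator.

Three limitations remain. We have no polynomial-time algorithm for the estimator in Definition 5.2, and the convex alternative loses a factor $1+L$ and is analyzed only for $\eta\le\eta_0$. For $\eta>\eta_0$, the optimal estimator needs $r_\Theta$ and a valid $\kappa$ as inputs. Finally, optimality is established only above the stated sample threshold, and the hard instances have unidentifiable dynamics. When the dynamics are identifiable, re-estimating them from the preference trajectories may do better.

## A Proof of Theorem 4.1

We use the following contraction theorem (Cohen et al., 1993; Del Moral et al., 2003). Let $f$ be convex on $(0,\infty)$ with $f(1)=0$, and write $D_f(q\|p)=\sum_sp(s)f(q(s)/p(s))$. If any two rows of a Markov kernel $K$ are within total variation $1-\kappa$, then

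$$
D_f(Kq\|Kp)\le(1-\kappa)D_f(q\|p).
\tag{5}
$$

The case $\kappa=0$ is the data-processing inequality.

Put $\lambda:=1/(16\gamma\sqrt\tau)$. If $\lambda<1$, the left side of (2) is at most $\cosh(1/2)<2$. So assume $\lambda\ge1$, which implies $\gamma\le1/16$. For strictly positive probability vectors $p,q$ and $\beta\in\{\lambda,-\lambda\}$, define

$$
A_\beta(p,q):=\sum_sp(s)\Big(\frac{q(s)}{p(s)}\Big)^\beta,\qquad M(p,q):=\sqrt{A_\lambda(p,q)A_{-\lambda}(p,q)}.
$$

Since $x^\beta$ is convex, $A_\beta\ge1$ and $A_\beta$ is convex in $q$.

**Step 1: $M$ controls total variation.** Let $\Delta=\|p-q\|_{\rm TV}$, $U=1-q/p$ and $h(x)=e^x-1-x$. Then $\mathbb E_pU=0$ and $\mathbb E_pU_+=\Delta$. By $\log x\le x-1$, $h\ge0$ and Jensen's inequality,

$$
A_{-\lambda}\ge\mathbb E_pe^{\lambda U}\ge1+\mathbb E_ph(\lambda U_+)\ge1+h(\lambda\Delta)\ge\cosh(\lambda\Delta).
$$

Hence

$$
M(p,q)\ge\sqrt{\cosh(\lambda\Delta)}\ge\cosh(\lambda\Delta/2).
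\tag{6}
$$

**Step 2: moments of a likelihood ratio.** Suppose $\mathbb EW=1$ and $|\log W|\le x$. Hoeffding's lemma gives $\log\mathbb EW^b\le b\,\mathbb E\log W+b^2x^2/2$ for all real $b$. The case $b=1$ and Jensen's inequality give $-x^2/2\le\mathbb E\log W\le0$. As $\lambda\ge1$,

$$
\mathbb EW^{\pm\lambda}\le e^{\lambda^2x^2}.
\tag{7}
$$

The scores differ by at most $\gamma$, so all ratios $P_{\theta'}/P_{\theta^\star}$ and $\Phi_{w'}/\Phi_{w^\star}$ lie in $[e^{-2\gamma},e^{2\gamma}]$.

**Step 3: prediction.** Fix the action and write $P^\star,P'$ for the two transition kernels. Set $P'':=2P'-P^\star$. With $W=P'/P^\star$,

$$
e^{-5\gamma}\le1-4\gamma\le2W-1\le W^2\le e^{4\gamma}.
$$

So $P''$ is a Markov kernel with $|\log(P''/P^\star)|\le5\gamma$. Apply data processing to the joint laws $p(s)P^\star(s'\mid s)$ and $q(s)P''(s'\mid s)$, and then apply (7) to each row. This gives

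$$
A_\beta(P^\star p,P''q)\le g_1A_\beta(p,q),\qquad g_1:=e^{25\lambda^2\gamma^2}.
$$

By (5), $A_\beta(P^\star p,P^\star q)\le(1-\kappa)A_\beta(p,q)+\kappa$. Since $P'=(P^\star+P'')/2$, convexity yields

$$
A_\beta(P^\star p,P'q)\le g_1\big[(1-\kappa/2)A_\beta(p,q)+\kappa/2\big].
$$

For $A,A'\ge1$ and $x\in[0,1]$,

$$
(1-x)AA'+x-[(1-x)A+x][(1-x)A'+x]=x(1-x)(A-1)(A'-1)\ge0.
$$

Also, $M\mapsto\sqrt{(1-x)M^2+x}$ equals $1$ at $M=1$ and has derivative at most $\sqrt{1-x}\le1-x/2$. Taking $x=\kappa/2$ gives

$$
M(P^\star p,P'q)\le g_1\big[1+(1-\kappa/4)(M(p,q)-1)\big].
\tag{8}
$$

**Step 4: Bayes update.** Now let $p,q$ denote predictive laws. Let $p_o,q_o$ be their updates on observation $o$ under $\Phi_{w^\star}$ and $\Phi_{w'}$ respectively. Put $\pi(o)=\sum_sp(s)\Phi_{w^\star}(o\mid s)$ and

$$
X(s,o):=\frac{q(s)\Phi_{w'}(o\mid s)}{p(s)\Phi_{w^\star}(o\mid s)}.
$$

The ratio $q_o/p_o$ is a multiple of $X(\cdot,o)$, and the multiple cancels in $M$. By Cauchy–Schwarz in $o$ and then (7),

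$$
\sum_o\pi(o)M(p_o,q_o)
=\sum_o\prod_{\beta=\pm\lambda}\Big(\sum_sp(s)\Phi_{w^\star}(o\mid s)X(s,o)^\beta\Big)^{1/2}
\le e^{4\lambda^2\gamma^2}M(p,q).
\tag{9}
$$

**Step 5: recursion.** The action depends only on the observed history. Given $(Y_t,a_t)$, the next observation therefore has the law $\pi$ of Step 4 with $p=P^\star b_t^{\Theta^\star}$. Let $x_t:=\mathbb EM(b_t^{\Theta^\star},b_t^{\Theta'})$, so that $x_0=1$. Since $29\lambda^2\gamma^2\le1/(8\tau)$, (8) and (9) give

$$
x_{t+1}\le e^{1/(8\tau)}\big[1+(1-\kappa/4)(x_t-1)\big].
$$

If $\tau=T$, then $x_t\le e^{t/(8T)}\le2$ for $t\le T$. If $\tau=1/\kappa$, then $x_t\le2$ implies $x_{t+1}\le2e^{\kappa/8}(1-\kappa/8)\le2$. In both cases (6) gives (2). ∎

## B Proofs of Theorem 5.3 and Corollary 5.4

We use three standard inequalities.

**(P1)** If $V_i\in[0,b]$ are independent, then $\sum_iV_i\le2\sum_i\mathbb EV_i+b\log(1/\delta)$ with probability at least $1-\delta$. This follows from $e^x\le1+2x$ on $[0,1]$ and Markov's inequality.

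**(P2)** (Contraction; Ledoux and Talagrand, 1991; Meir and Zhang, 2003.) Let $\varsigma_i$ be independent uniform signs and let $f_i$ be $K_i$-Lipschitz. Over any bounded set of vectors $v$,

$$
\mathbb E\sup_v\sum_i\varsigma_if_i(v_i)\le\mathbb E\sup_v\sum_i\varsigma_iK_iv_i.
$$

**(P3)** (Talagrand's inequality; Klein and Rio, 2005.) Let $S=\sup_v\sum_if_{i,v}(X_i)$ over a countable index set, with independent $X_i$. Suppose $\mathbb Ef_{i,v}(X_i)=0$, $|f_{i,v}|\le b$ and $\sum_i\mathbb Ef_{i,v}(X_i)^2\le s^2$ for all $v$. Then $S\le2\mathbb ES+C(s\sqrt x+bx)$ with probability at least $1-e^{-x}$.

Our processes are continuous in $v$, so countability is no restriction.

**Lemma B.1 (Feature perturbation).** Let $D_i(\Theta'):=r_\mu\|\phi_i^{\Theta'}-\phi_i\|_2\in[0,2L]$. If $L\sqrt\tau\,\mathsf d(\Theta',\Theta^\star)\le x$, then $\mathbb ED_i(\Theta')^2\le Cx^2$. If also $x\le\eta_0$, then $\mathbb E\cosh(6D_i(\Theta'))-1\le Cx^2$.

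*Proof.* We may assume $x>0$. The quantity $D_i$ is at most $2L$ times the average of the $2T$ total-variation errors along the two histories. Theorem 4.1 and convexity give $\mathbb E\cosh(D_i/(64x))\le2$. The first claim follows from $\cosh y-1\ge y^2/2$. The second follows from $\cosh(by)-1\le b^2(\cosh y-1)$ with $b=384x\le1$. ∎

**Lemma B.2 (Candidate models).** Some deterministic $\Theta^\circ\in\mathcal C$ satisfies $L\sqrt\tau\,\mathsf d(\Theta^\circ,\Theta^\star)\le\min\{\eta,\eta_0\}$. If $\eta>\eta_0$, then $\log|\mathcal C|\le\log2+8\mathsf g\,\eta^2/\eta_0^2$.

*Proof.* The case $\eta\le\eta_0$ is immediate. Otherwise, maximality gives the first claim. For the second we use the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991).

Let $\gamma=\eta_0/(L\sqrt\tau)$, and let $G$ be standard Gaussian in $\mathbb R^{d_\theta+d_w}$. Cauchy–Schwarz and the Gaussian maximal inequality give $\mathbb E\,\mathsf d(G,0)\le B\sqrt{\mathsf g}$. Put $b=\gamma/(4B\sqrt{\mathsf g})$ and $K=\{h:\mathsf d(h,0)\le\gamma/2\}$. By Markov's inequality, $\mathbb P(bG\in K)\ge1/2$. Since $K$ is symmetric,

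$$
\mathbb P(bG\in h+K)=e^{-\|h\|_2^2/(2b^2)}\,\mathbb E\big[\mathbf 1\{bG\in K\}\cosh(h^\top G/b)\big]\ge\tfrac12e^{-\|h\|_2^2/(2b^2)}.
$$

The sets $\Theta'-\Theta+K$, for $\Theta'\in\mathcal C$, are disjoint. Hence $|\mathcal C|\le2e^{r_\Theta^2/(2b^2)}=2e^{8\mathsf g\eta^2/\eta_0^2}$. ∎

From now on fix $k\in\{0,1\}$. Put $H:=1$ if $k=1$, and $H:=3+2L$ if $k=0$.

**Lemma B.3 (One comparison).** Let $z,z^\star\in[-L,L]$ and $\xi=|z-z^\star|$. Let $y$ be Bernoulli with mean $\sigma(z^\star)$, and put $\chi=y-\sigma(z^\star)$. There are a function $F$ on $I=[-L-z,L-z]$, not depending on $y$, and a quantity $V=V(z,z^\star,y)$ such that

$$
\Psi_k(z,z+v,y)\le-\frac{v^2}{2H}+V+\chi F(v)\qquad\text{for all }v\in I,
\tag{10}
$$

with the following properties.

1. $F(0)=0$, $|F|\le Ce^L$, and $F$ is $Ce^{(L+|z^\star|)/2}$-Lipschitz.
2. $0\le V\le Ce^L$ and $\mathbb EV\le C(\cosh6\xi-1)$.

*Proof.* Write $m=m(z,z+v)$ and $W(v):=v(3+|v|)^k(2+2\cosh m)$. Then

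$$
\Psi_k(z,z+v,y)=W(v)\big(\sigma(z^\star)-\sigma(m)\big)+\chi W(v).
$$

*Size of the weight.* The middle third has center $z+v/2$ and half-length $|v|/6$. Also, $(|z|+|z+v|)/2\ge\max\{|z+v/2|,|v|/2\}$. Therefore

$$
|m|=\Big(|z+v/2|-\frac{|v|}6\Big)_+\le\frac{|z|+L}2-\frac{|v|}6.
$$

Since $m$ is $1$-Lipschitz in $v$, the function $W$ is Lipschitz on $I$, and almost everywhere

$$
|W(v)|+|W'(v)|\le C(1+|v|)^2e^{|m|}\le Ce^{(|z|+L)/2-|v|/12}.
\tag{11}
$$

In particular, $|W|\le Ce^L$.

*Mean.* Since $|(\log\sigma')'|\le1$, integration gives $(\sigma(m+x)-\sigma(m))/\sigma'(m)\le e^x-1$ for every real $x$. For $v>0$ we have $z^\star-m\le\xi-v/3$. The case $v<0$ follows by negating all logits. Hence

$$
W(v)\big(\sigma(z^\star)-\sigma(m)\big)\le|v|(3+|v|)^k\big(e^{\xi-|v|/3}-1\big).
$$

Using $(3+|v|)e^{-|v|/3}\le3$,

$$
|v|(3+|v|)\big(e^{\xi-|v|/3}-1\big)\le-v^2+3|v|(e^\xi-1)\le-\frac{v^2}2+\frac92(e^\xi-1)^2.
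$$

For $k=0$, divide this by $3+|v|\in[3,H]$. Combining with $|W|\le Ce^L$ and $v^2\le4L^2\le Ce^L$, we obtain for both values of $k$

$$
W(v)\big(\sigma(z^\star)-\sigma(m)\big)+\frac{v^2}{2H}\le V_1:=C\min\{\cosh6\xi-1,\ e^L\}.
$$

*Noise.* Let $b=0$ if $\xi\le1$, and $b=6\xi$ otherwise. Let $\bar W(v)$ be $W$ evaluated at the projection of $v$ onto $[-b,b]$. This projection lies in $I$, because $0\in I$. Set $F:=W-\bar W$.

Then $F(0)=0$, $|F|\le Ce^L$, and $F$ vanishes where $|v|\le b$. Where $|v|>b$, we have $F'=W'$ and $\xi/2-|v|/12\le1/2$. So (11) and $|z|\le|z^\star|+\xi$ give property 1.

Put $V_2:=|\chi|\sup_I|\bar W|\le Ce^L$, which is zero if $\xi\le1$. If $\xi>1$ and $|v|\le6\xi$, then $|m|\le|z|+2|v|/3\le|z^\star|+5\xi$. Since $\mathbb E|\chi|=2\sigma'(z^\star)\le2e^{-|z^\star|}$,

$$
\mathbb EV_2\le C\xi^2e^{5\xi}\le C(\cosh6\xi-1).
$$

Taking $V=V_1+V_2$ proves (10) and property 2. ∎

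Let $u^\circ:=(\mu^\star,\Theta^\circ)$, $z^\circ:=z(u^\circ)\in\mathbb R^N$ and $z_i^\star:=\phi_i^\top\mu^\star$.

**Lemma B.4 (Uniform test bound).** With probability at least $1-\delta$, every $u\in\mathcal U$ satisfies

$$
\mathcal T_k(u^\circ,u)\le-\frac{\|z(u)-z^\circ\|_2^2}{4H}+\mathcal E,\qquad
\mathcal E:=\frac{CH}\rho\Big(\bar d+\log\frac{2|\mathcal C|}\delta\Big)+CN\eta^2.
$$

*Proof.* Apply Lemma B.3 to each $(z_i^\circ,z_i^\star,y_i)$, obtaining $V_i$, $\chi_i$ and $F_i$. The $V_i$ are independent, since each is a function of one comparison. As $|z_i^\circ-z_i^\star|\le D_i(\Theta^\circ)$, Lemmas B.1–B.3 give $\mathbb EV_i\le C\eta^2$. By (P1), with probability at least $1-\delta/2$,

$$
\sum_iV_i\le CN\eta^2+C\rho^{-1}\log(2/\delta).
\tag{12}
$$

Now condition on all histories. The $F_i$ are then fixed, and the $\chi_i$ are independent and centered with $\mathbb E\chi_i^2\le e^{-|z_i^\star|}$. Fix $\Theta'\in\mathcal C$ and $R>0$. Let $\mathcal V_R$ consist of $0$ and all vectors $z(\mu,\Theta')-z^\circ$, with $\mu\in\mathbb B_2(r_\mu)$, of norm at most $R$. Define

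$$
S(R):=\sup_{v\in\mathcal V_R}\sum_i\chi_iF_i(v_i).
$$

Symmetrize, and apply (P2) conditionally on the $\chi_i$. This gives

$$
\mathbb ES(R)\le C\rho^{-1/2}\,\mathbb E\sup_{v\in\mathcal V_R}\langle G,v\rangle,\qquad G_i:=\varsigma_i|\chi_i|e^{|z_i^\star|/2}.
$$

The $G_i$ are independent and centered, with variance at most one. The set $\mathcal V_R$ lies in a subspace of dimension at most $d+1$, so the last expectation is at most $R\sqrt{d+1}$. It is also at most

$$
r_\mu\,\mathbb E\Big\|\sum_iG_i\phi_i^{\Theta'}\Big\|_2+\mathbb E|\langle G,z^\circ\rangle|\le2L\sqrt N.
$$

By property 1 of Lemma B.3, the summands of $S(R)$ are bounded by $C/\rho$ and have total variance at most $CR^2/\rho$. Thus (P3) gives, with probability at least $1-e^{-x}$,

$$
S(R)\le\frac C{\sqrt\rho}\Big(\min\{R\sqrt d,L\sqrt N\}+R\sqrt x\Big)+\frac{Cx}\rho
\le\frac{R^2}{32H}+\frac{CH}\rho(\bar d+x).
$$

Apply this for every $\Theta'\in\mathcal C$ and integer $j\ge0$, with $R_j=2^jH/\sqrt\rho$ and $x_j=\log(2|\mathcal C|/\delta)+j+1$. The total failure probability is at most $\delta/2$. Since $C(j+1)\le4^j/32+C'$ for a universal $C'$, we get

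$$
S(R_j)\le\frac{R_j^2}{16H}+\frac{CH}\rho\Big(\bar d+\log\frac{2|\mathcal C|}\delta\Big).
$$

For $v=z(u)-z^\circ$, take the least $j$ with $\|v\|_2\le R_j$. Then $R_j^2\le4\|v\|_2^2+H^2/\rho$, so

$$
\sum_i\chi_iF_i(v_i)\le\frac{\|v\|_2^2}{4H}+\frac{CH}\rho\Big(\bar d+\log\frac{2|\mathcal C|}\delta\Big).
$$

Sum (10) over $i$ and use (12). ∎

**Lemma B.5 (From logits to rewards).** With probability at least $1-\delta$,

$$
\mathcal D:=\max_{\Theta'\in\mathcal C\cup\{\Theta\}}\Big(\frac1N\sum_iD_i(\Theta')^2\Big)^{1/2}\le C\eta+C\sqrt{\frac{\log(2|\mathcal C|/\delta)}{\rho N}}.
$$

Moreover, every $u=(\mu,\Theta')\in\mathcal U$ satisfies

$$
\operatorname{err}(\mu)\le\frac{\|z(u)-z^\star\|_2}{\sqrt N}+3\mathcal D\le\frac{\|z(u)-z^\circ\|_2}{\sqrt N}+4\mathcal D.
$$

*Proof.* Each $\Theta'$ in the maximum has $\mathsf d(\Theta',\Theta^\star)\le2\varepsilon$. The first claim follows from Lemma B.1, (P1) with $b=4L^2\le4/\rho$, and a union bound. The second follows from the triangle inequality and

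$$
|\phi_i^\top(\mu-\mu^\star)|\le|z_i(u)-z_i^\star|+D_i(\Theta'),\quad
|(\tilde\phi_i-\phi_i)^\top(\mu-\mu^\star)|\le2D_i(\Theta),\quad
|z_i^\circ-z_i^\star|\le D_i(\Theta^\circ).\qquad∎
$$

**Proof of Theorem 5.3.** Apply Lemmas B.4 and B.5 with $k=1$, each at level $\delta/2$. By antisymmetry and the definition of $\hat u$,

$$
\tfrac14\|z(\hat u)-z^\circ\|_2^2-\mathcal E\le\mathcal T_1(\hat u,u^\circ)\le\max_u\mathcal T_1(\hat u,u)\le\max_u\mathcal T_1(u^\circ,u)\le\mathcal E.
$$

Lemma B.5 then gives

$$
\operatorname{err}(\hat\mu)^2\le C\,\frac{\bar d+\log(2|\mathcal C|/\delta)}{\rho N}+C\eta^2.
$$

If $\eta\le\eta_0$, then $|\mathcal C|=1$. Otherwise, Lemma B.2 and $\mathsf g\le\rho N$ give $\log|\mathcal C|\le\log2+C\rho N\eta^2$. Both cases yield (4). ∎

**Proof of Corollary 5.4.** Here $\mathcal C=\{\Theta\}$. The derivative of $z\mapsto\ell((2y_i-1)z)$ is $\psi_i(z)=(\sigma(z)-y_i)/\sigma'(z)$, which is increasing because $\ell$ is convex. Let $u=(\hat\mu_{\rm cvx},\Theta)$ and $v=z(u)-z^\circ$. First-order optimality gives $\sum_iv_i\psi_i(z_i(u))\le0$. The point $m_i=m(z_i^\circ,z_i(u))$ lies between its two arguments, so

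$$
\mathcal T_0(u^\circ,u)=-\sum_iv_i\psi_i(m_i)\ge-\sum_iv_i\psi_i(z_i(u))\ge0.
$$

Lemma B.4 with $k=0$ gives $\|v\|_2^2\le4H\mathcal E$, where $H=3+2L$. Lemma B.5 completes the proof. ∎

## C Proof of Theorem 5.7

**Lemma C.1 (An unobservable belief shift).** Let $T\ge2$ and $\bar f:=\min\{1,\varepsilon\sqrt\tau\}/250$. There are a log-linear model with $d_\theta+d_w=3$, parameters $\Theta_0,\Theta_1$ with $\|\Theta_0-\Theta_1\|_2\le r_\Theta$, and a function $f:\mathbb S\to[-1,1]$ with the following properties. Transitions do not depend on actions and have Dobrushin coefficient at least $\kappa$ under both parameters. Observations are independent fair bits. On every history,

$$
\frac1T\sum_{t<T}\langle b_t^{\Theta_0},f\rangle=0,\qquad\frac1T\sum_{t<T}\langle b_t^{\Theta_1},f\rangle=\bar f.
$$

*Proof.* Let $n=\lfloor\tau\rfloor$ and $\mathbb S=\{-1,1\}^n$, with $\nu_0$ uniform. Take two observation symbols, $d_w=1$, $w=0$ and $\phi_\Phi=0$. Define

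$$
K(s'\mid s)=\frac{1-1/\tau}2\,\mathbf 1\{s'_{2:n}=s_{1:n-1}\}+\frac{2^{-n}}\tau,\qquad J=\max_{s,s'}|\log K(s'\mid s)|.
$$

With $h=\frac12\min\{\varepsilon,\tau^{-1/2}\}$, set

$$
\phi_p(s,a,s')=\frac B{\sqrt2}\Big(\frac{\log K(s'\mid s)}J,\ s_1'\Big),\qquad
\theta_0=\frac{\sqrt2}B(J,0),\qquad\theta_1=\frac{\sqrt2}B(J,h).
$$

The norm constraints hold, $P_{\theta_0}=K$, and $P_{\theta_1}(s'\mid s)=K(s'\mid s)e^{hs_1'}/\cosh h$.

Under $\theta_1$, each step inserts a fresh first bit with mean $\beta=\tanh h\in[h/2,h]$. The other bits are redrawn uniformly with probability $1/\tau$, and shifted otherwise. The same description holds under $\theta_0$ with $\beta=0$. Both Dobrushin coefficients are therefore at least $1/\tau\ge\kappa$. Observations carry no information, so beliefs equal the marginal laws of $s_t$.

Put $x=n^{-1/2}$ and $f_0(s)=\sin(x\sum_js_j)$. Under $\theta_0$ the state is uniform, so $f_0$ has mean zero. Under $\theta_1$, condition on the redraw times. The bits of $s_t$ are then independent. Some number $Q_t\le n$ of them have mean $\beta$, and the rest have mean zero. Hence

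$$
\mathbb E[f_0(s_t)\mid Q_t]=\cos^n(x)\operatorname{Im}(1+\mathrm i\beta\tan x)^{Q_t}.
$$

We have $\cos^n x\ge(1-1/(2n))^n\ge1/2$, $x\le\tan x\le2x$, and $n\beta\tan x\le1$. On $[0,1]$, $\arctan y\ge\pi y/4$ and $\sin y\ge2y/\pi$. It follows that

$$
\mathbb E[f_0(s_t)\mid Q_t]\ge\tfrac12\sin\big(Q_t\arctan(\beta\tan x)\big)\ge\frac{Q_t\beta}{4\sqrt n}.
$$

For $t\ge1$, we have $Q_t=\min\{t,n\}$ if the last $\min\{t,n\}-1$ steps contain no redraw. This has probability at least $(1-1/n)^{n-1}\ge1/e$. Also $T^{-1}\sum_{t<T}\min\{t,n\}\ge n/4$, since $\min\{t,n\}\ge tn/T$. Using $n\ge\tau/2$,

$$
\frac1T\sum_{t<T}\mathbb Ef_0(s_t)\ge\frac{\beta\sqrt n}{16e}\ge\frac{\min\{1,\varepsilon\sqrt\tau\}}{64\sqrt2\,e}\ge\bar f.
$$

Scale $f_0$ down to obtain equality. ∎

**Proof of Theorem 5.7.** We prove each term separately and choose the construction with the larger one. Both use Lemma C.1 with $\Theta=\Theta_0$. Actions come in pairs with opposite reward features. In each comparison, the first trajectory repeats the positive action of a pair and the second repeats the negative one. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis.

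*Mismatch term.* Use one pair, with $\phi_r(s,\pm)=\pm\frac{B_r}2(1+f(s))\mathbf e_1$. Consider

$$
(\Theta^\star,\mu^\star)=(\Theta_0,\ r_\mu\mathbf e_1)\qquad\text{and}\qquad(\Theta^\star,\mu^\star)=\Big(\Theta_1,\ \frac{r_\mu\mathbf e_1}{1+\bar f}\Big).
$$

The clean features are $TB_r\mathbf e_1$ and $TB_r(1+\bar f)\mathbf e_1$ respectively. Every logit equals $L/2$ in both instances, so the data have the same law.

The first reward coordinates differ by at least $r_\mu\bar f/2$. In one instance, the estimator therefore misses that coordinate by at least $r_\mu\bar f/4$ with probability at least $1/2$. Both covariance norms of the error are then at least $TB_rr_\mu\bar f/4=\min\{\eta,L\}/2000$.

*Sampling term.* Let $\Theta^\star=\Theta_0$, $q=d-1$ and $\Delta=\frac18\sqrt{q/(\rho N)}$, so that $q\Delta^2\le1$. For $j\le q$ and $\omega\in\{-1,1\}^q$, define

$$
x_j=\sqrt{1-1/L}\ \mathbf e_d+\frac{\mathbf e_j}{\sqrt L},\qquad
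\mu_\omega=r_\mu\Big(\sqrt{1-1/L}\ \mathbf e_d+\frac\Delta{\sqrt L}\sum_j\omega_j\mathbf e_j\Big)\in\mathbb B_2(r_\mu).
$$

Pair $j$ has features $\pm B_rx_j$, so its logit is $L-1+\Delta\omega_j$. Cycle through the pairs, so that each is used between $N/(2q)$ and $2N/q$ times. Here $\Sigma=\tilde\Sigma$.

On $[L-2,L]$ we have $\sigma'\le e^2\rho$. Flipping one sign thus changes the data law by relative entropy at most

$$
\frac{2N}q\cdot\frac{e^2\rho(2\Delta)^2}2=\frac{e^2}{16}<\frac12.
$$

By Pinsker's inequality, the total variation is at most $1/2$.

Decode $\omega_j$ as the sign of $2TB_rx_j^\top\check\mu-(L-1)$. Under uniform $\omega$, each sign is wrong with probability at least $1/4$. The fraction of wrong signs lies in $[0,1]$, so for some $\omega$ it is at least $1/8$ with probability at least $1/7$. Each wrong sign entails a logit error of at least $\Delta$. On this event,

$$
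\|\check\mu-\mu_\omega\|_\Sigma^2\ge\frac q8\cdot\frac{\Delta^2}{2q}=\frac{\Delta^2}{16}\ge\frac{c\,d}{\rho N}.\qquad∎
$$

## D Proof of Proposition 5.8

**Part (a).** If $\eta>\eta_0$, the claim follows from $\operatorname{err}(\tilde\mu)\le2L\le2/\sqrt\rho$. So let $\eta\le\eta_0$, in which case $z_i^\circ=\tilde\phi_i^\top\mu^\star$. With $A(z)=\log(1+e^z)$, the log-likelihood ratio against the true logits is

$$
\Lambda(z)=\sum_i\big[y_i(z_i-z_i^\star)-A(z_i)+A(z_i^\star)\big].
$$

Since $A''\ge\rho$ on $[-L,L]$, every $z\in[-L,L]^N$ satisfies, conditionally on the histories,

$$
\mathbb Ee^{\Lambda(z)/2}=\exp\sum_i\Big[A\Big(\frac{z_i+z_i^\star}2\Big)-\frac{A(z_i)+A(z_i^\star)}2\Big]\le e^{-\rho\|z-z^\star\|_2^2/8}.
\tag{13}
$$

For $x\ge0$ we have $A(z+x)+A(z-x)-2A(z)\le\min\{x^2,x\}\le\log\cosh6x$. Averaging over labels and then over histories, Lemma B.1 gives

$$
\mathbb Ee^{-\Lambda(z^\circ)}\le\prod_i\mathbb E\cosh(6D_i(\Theta))\le e^{CN\eta^2}.
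\tag{14}
$$

Take a net of $\mathbb B_2(r_\mu)$ with radius $r_\mu/(LN)$ and at most $(1+2LN)^d$ points. Some net point has logits $\bar z$, computed from the $\tilde\phi_i$, within $1/N$ of the fitted logits in every coordinate. As $\Lambda$ is $1$-Lipschitz in each coordinate, $\Lambda(\bar z)\ge\Lambda(z^\circ)-1$.

Apply Markov's inequality to (13) at every net point, and to (14). With probability at least $1-\delta/2$,

$$
\rho\|\bar z-z^\star\|_2^2\le C\big(d\log(2+LN)+\log(2/\delta)+N\eta^2\big).
$$

The fitted logit vector is within Euclidean distance $N^{-1/2}$ of $\bar z$. Lemma B.5 now proves (a).

**Part (b).** Use Lemma C.1 with $\Theta=\Theta_0$ and $\Theta^\star=\Theta_1$, and let $\mu^\star=r_\mu$. Alternate between two action pairs, with reward features $\pm B_r$ and $\pm B_r(\sqrt\rho-f(s)/2)$. These are admissible because $\sqrt\rho\le1/2$.

Put $\xi=L\bar f/2=\eta/500$, and parametrize $\mu$ by $2TB_r\mu=L-v$ with $v\in[0,2L]$. The true logits are $L$ and $\sqrt\rho L-\xi$. The fitted logits are $L-v$ and $\sqrt\rho(L-v)$.

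By the strong law of large numbers, the average negative log-likelihood converges almost surely, uniformly in $v$, to a strictly convex function. The fitted $v$ therefore converges to its minimizer $v_\infty$. Twice the derivative of the limit is

$$
G(v)=\sigma(L)-\sigma(L-v)+\sqrt\rho\,\big[\sigma(\sqrt\rho L-\xi)-\sigma(\sqrt\rho(L-v))\big].
$$

Let $v_1=\log(1+\xi/(20\sqrt\rho))$. Then $v_1\le L$, because $\rho^{-1/2}\le2e^{L/2}$, and $\sqrt\rho\,v_1\le\xi/20$. At $v=v_1$, both arguments in the bracket lie in $[-1,1]$, where $\sigma'\ge1/6$. Also $\sigma(L)-\sigma(L-v)\le\rho(e^v-1)$. Thus

$$
G(v_1)\le\sqrt\rho\,\xi\Big(\frac1{20}-\frac16\cdot\frac{19}{20}\Big)<0,
$$

so $v_\infty\ge v_1$. The first action pair accounts for half of the comparisons, which gives

$$
\liminf_{N\to\infty}\|\tilde\mu-\mu^\star\|_{\tilde\Sigma}\ge\frac{v_1}{\sqrt2}=\frac1{\sqrt2}\log\Big(1+\frac\eta{10^4\sqrt\rho}\Big).\qquad∎
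$$
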